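\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\CW}{\mathcal C}

\begin{document}

\title[Pyramid paths and moment bounds]
{Pyramid paths and moment bounds in free,\\ c-free and graph products of states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lenczewski's Motzkin path decomposition shows that, at first order, an alternating moment of centered free random variables responds to a deformation of the marginals only through the pyramid path. We prove a form of this rule that involves no derivative. For states on $C^*$-algebras and contractions $a_1,\ldots,a_n$, an alternating moment differs from its pyramid term by at most $\frac12\sum_k|\varphi(a_k)|^2$, and the constant $\frac12$ is best possible. The inequality extends to reduced words in all graph products and, with the appropriate means, to c-free and monotone products. We also estimate derivatives of order $m\leq n$, for centered contractions and deformations of states whose derivatives are normalized in norm. The $m$-th derivatives of all the path functionals have total absolute value at most $C^mn^{m-1}$ in the free case and $C^mn^{m-1/2}$ in the c-free case. These bounds are optimal up to the value of $C$ for $2\leq m\leq n/4$, and they extend to graphs of bounded clique number.
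\end{abstract}
\maketitle

\section{Introduction}

Freeness in the sense of Voiculescu \cite{V} requires that alternating products of centered random variables have zero expectation. Infinitesimal freeness \cite{BSh,FN}, which grew out of the type B theory of Biane, Goodman and Nica \cite{BGN}, describes what happens to this identity when the marginal functionals are moved slightly.

Let $\varphi_t$ be the free product of unital functionals $\varphi_{i,t}=\varphi_i+t\varphi_i'+o(t)$ on algebras $\A_i$. Let $a_k\in\A_{i_k}$ be centered at $t=0$, with $i_1\neq\cdots\neq i_n$. By a formula of F\'evrier and Nica \cite{FN},
\begin{equation}\label{eq:FN}
\varphi'(a_1\cdots a_n)=\varphi'(a_{l+1})\prod_{k=1}^{l}\varphi(a_ka_{n+1-k})
\end{equation}
if $n=2l+1$ and $i_k=i_{n+1-k}$ for all $k$, and the derivative is zero otherwise. Derivatives of higher order were studied by F\'evrier \cite{F}.

Lenczewski \cite{L2} explained \eqref{eq:FN} by means of his decomposition \cite{L1} of a moment into functionals $\Phi_w$ indexed by Motzkin paths. He obtained three selection rules \cite[Theorems 7.1, 8.1 and 9.1]{L2}. Only the pyramid path contributes to the first derivative. Only paths with at most $m$ local maxima contribute to the $m$-th derivative. For the c-free product of Bo\.zejko, Leinert and Speicher \cite{BLS}, the first derivative comes from pyramids followed by flat paths.

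These rules concern a fixed length $n$ and the limit $t\to0$. They say which terms vanish, but not how large the others are, and so they do not say when the pyramid term approximates the moment. We answer both questions for states on $C^*$-algebras.

Let $a_1,\ldots,a_n$ be contractions with alternating labels in a free product of states. No centering is assumed. The pyramid term is
\[
\Pi=\varphi(a_{l+1})\prod_{k=1}^{l}\bigl(\varphi(a_ka_{n+1-k})-\varphi(a_k)\varphi(a_{n+1-k})\bigr)
\]
if $n=2l+1$ and the labels are symmetric, and $\Pi=0$ otherwise. Our first main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:intro1}
|\varphi(a_1\cdots a_n)-\Pi|\leq\frac12\sum_{k=1}^n|\varphi(a_k)|^2 .
\end{equation}
Formula \eqref{eq:FN} is the first-order content of this inequality. If $|\varphi(a_k)|\leq\delta\leq 1$ for all $k$, the theorem gives the finer bound $1-(1-\delta^2)^{\lfloor n/2\rfloor}$. For every even $n$ and every $\delta^2\leq\frac12$, free unitaries reach at least half of this value. Thus almost centered free contractions have small alternating moments as long as $\delta$ and $n\delta^2$ are small, and the length scale $\delta^{-2}$ cannot be improved.

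Our second main result, Theorem~\ref{thm:der}, concerns higher orders. Suppose that the $a_k$ are centered contractions, that the marginals are states at $t=0$, and that their $j$-th derivatives have norm at most $j!$. In the c-free case, centering means that $\varphi(a_1)=0$ and $\psi(a_k)=0$ for $k>1$, as in \cite{L2}. Then, for $1\leq m\leq n$ and an absolute constant $C$,
\begin{equation}\label{eq:intro2}
\sum_{w}\bigl|\Phi_w^{(m)}(a_1,\ldots,a_n)\bigr|\leq
\begin{cases}
C^m\,n^{m-1}&\text{in the free case},\\
C^m\,n^{m-1/2}&\text{in the c-free case}.
\end{cases}
\end{equation}
Counting the surviving paths does not give this, since the number of paths with two local maxima already grows like $n^2$ \cite[Remark 8.1]{L2}. For $2\leq m\leq n/4$, we give examples in which $|\varphi^{(m)}(a_1\cdots a_n)|$ is at least the right-hand side of \eqref{eq:intro2} with $C=1/16$. In particular, the worst-case growth rates in the free and c-free cases differ by a factor $\sqrt n$.

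We prove these results in a setting which includes the graph products of M\l otkowski \cite{M}, also called $\varepsilon$-independence \cite{CF,SW}, their two-state version \cite{LZ}, and the scalar tree independences of Jekel and Liu \cite{JL}. The last class contains monotone independence of any number of algebras, which was left aside in \cite{L2}. Motzkin paths are replaced by closed walks in a right-angled Coxeter group, and a pyramid exists exactly when the labels spell a reflection. The pyramid rule holds throughout this setting, for arbitrary unital functionals. Inequality \eqref{eq:intro1} holds throughout for states, with suitably chosen means. The bounds \eqref{eq:intro2} hold for one-state and two-state graph products, with $C$ depending on the clique number.

Several of our tools are known. Expansions of mixed moments in Boolean cumulants were obtained for freeness by F\'evrier, Mastnak, Nica and Szpojankowski \cite{FMNS}, for trees in \cite{JL}, and for bigraph independence, which includes graph products, by Gilliers and Jekel \cite{GJ}. Our moment formula is a version of these. Our product space combines the constructions of \cite{CF,JL,M} with the idea, found in \cite{CI}, of letting the state depend on the position in a word. The order on letters in Section 3 is the heap order of Viennot \cite{Vi}. Estimating by word length goes back to Haagerup \cite{H}. The products $\prod(1-|\varepsilon_k|^2)$ and the alternating $2\times2$ blocks used below are familiar from the theory of Verblunsky coefficients \cite{S}. To our knowledge, the inequalities of Sections 6 and 7 and their optimality are new.

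Sections 2, 3 and 4 introduce the products, the walks and the moment formula. Section 5 extends the selection rules of \cite{L2}. The two main results are proved in Sections 6 and 7, and Section 8 contains the lower bounds.

\section{Products of functionals indexed by walls}

Let $\Gamma$ be a simple graph on a set $I$ of labels. We write $i\sim j$ for adjacent labels, so that $i\not\sim i$. Let
\[
W=\langle s_i,\ i\in I\;:\;s_i^2=e,\ \ s_is_j=s_js_i\ \text{for}\ i\sim j\rangle,
\]
with word length $|g|$. A word $(i_1,\ldots,i_n)$ is \emph{reduced} if $|s_{i_1}\cdots s_{i_n}|=n$. Equivalently, any two equal labels are separated by a different label that is not adjacent to them. If $\Gamma$ has no edges, reduced means alternating.

A \emph{wall}, or reflection, is a conjugate of a generator. Abelianizing $W$ shows that a wall is conjugate to only one $s_i$, and we call $i$ its \emph{label}. The generators themselves are the \emph{simple} walls. Let $N(g)$ be the set of walls $r$ with $|rg|<|g|$. We use two standard facts \cite{BB,D}.
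\begin{enumerate}
\item[(W1)] The set $N(g)$ has $|g|$ elements, and $N(gs_i)=N(g)\mathbin{\triangle}\{gs_ig^{-1}\}$.
\item[(W2)] The labels $i$ with $|gs_i|<|g|$ are pairwise adjacent. So are the labels $i$ with $|s_ig|<|g|$.
\end{enumerate}

Let $(\A_i)_{i\in I}$ be unital complex algebras. For each wall $r$ with label $i$, choose a unital linear functional $\varphi_r$ on $\A_i$. Put $H_r=\A_i$, $\xi_r=1$ and $H_r^\circ=\ker\varphi_r$. In the tensor product of all $H_r$ with reference vectors $\xi_r$, consider the subspaces
\[
\F_g=\bigotimes_{r\in N(g)}H_r^\circ\otimes\bigotimes_{r\notin N(g)}\mathbb C\xi_r,
\qquad \F=\bigoplus_{g\in W}\F_g .
\]
Let $Q_g$ be the projection of $\F$ onto $\F_g$, and let $\Omega=\bigotimes_r\xi_r\in\F_e$.

If $r=gs_ig^{-1}$, then by (W1) the space $\F_g\oplus\F_{gs_i}$ is the tensor product of the whole of $H_r$ with subspaces of the other factors. Let $a\in\A_i$ act on it by left multiplication in the factor $H_r$. Doing this on every coset $\{g,gs_i\}$ defines a unital action of $\A_i$ on $\F$. Hence the unital free product of the $\A_i$ acts on $\F$.

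\begin{Definition}
The \emph{wall product} of the family $(\varphi_r)$ is the functional $\varphi$ given by $Q_e\,a\,\Omega=\varphi(a)\Omega$. It is a \emph{one-state product} if $\varphi_r=\varphi_i$ for all walls with label $i$. It is a \emph{two-state product} if $\varphi_{s_i}=\varphi_i$ and $\varphi_r=\psi_i$ for all other walls with label $i$. Here $\varphi_i$ and $\psi_i$ are unital functionals on $\A_i$, not necessarily positive.
\end{Definition}

If the $\A_i$ are $C^*$-algebras and all $\varphi_r$ are states, we may instead take $H_r$ to be the GNS space, with cyclic vector $\xi_r$ and $H_r^\circ=\xi_r^\perp$. Then $\F$ is a Hilbert space, the $\F_g$ are orthogonal, and each $\A_i$ acts by a $*$-representation. We call this the \emph{Hilbert model}. Proposition~\ref{prop:mom} has the same proof in both models, so they define the same functional.

\begin{Example}\label{ex:tree}
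Let $\Gamma$ have no edges, and let $\A_i$ be the unitization of a $C^*$-algebra $\mathcal B_i$ with a state $\varphi_i$. Each wall has a unique expression $r=s_{j_1}\cdots s_{j_q}\cdots s_{j_1}$ with alternating labels. Fix a set $\mathcal T$ of alternating words that is closed under taking prefixes. Put $\varphi_r=\varphi_{j_q}$ if $(j_1,\ldots,j_q)\in\mathcal T$. Otherwise let $\varphi_r$ be the character that vanishes on $\mathcal B_{j_q}$, in which case $H_r^\circ=0$ in the Hilbert model. This model is then the $\mathcal T$-free product of \cite{JL}, with words written in the opposite order. If $I$ is linearly ordered, increasing words give the monotone product.
\end{Example}

\section{Closed walks and return partitions}

From now on, $(i_1,\ldots,i_n)$ is a reduced word, $n\geq1$ and $l=\lfloor n/2\rfloor$.

\begin{Definition}
A \emph{walk} is a sequence $\gamma=(g_0,\ldots,g_n)$ in $W$ with $g_0=e$, in which each step $k$ either \emph{moves}, $g_k=g_{k-1}s_{i_k}$, or \emph{rests}, $g_k=g_{k-1}$. It is \emph{closed} if $g_n=e$, and $\CW$ denotes the set of closed walks. The wall of step $k$ is
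\[
r_k=g_{k-1}s_{i_k}g_{k-1}^{-1}=g_ks_{i_k}g_k^{-1}.
\]
The step is \emph{left-linked} if $r_k\in N(g_{k-1})$ and \emph{right-linked} if $r_k\in N(g_k)$. It is a \emph{singleton} if it is linked on neither side, and a \emph{middle step} if it is linked on both sides.
\end{Definition}

By (W1), step $k$ is left-linked if and only if $|g_{k-1}s_{i_k}|<|g_{k-1}|$. It is right-linked if and only if $|g_ks_{i_k}|<|g_k|$. The resting steps are the singletons and the middle steps.

A wall $r$ can enter or leave $N(g_k)$ only at a step with wall $r$. Hence, in a closed walk, every right-linked step is followed by a next step with the same wall, and that step is left-linked. Every left-linked step arises in this way. Joining all such pairs gives the \emph{return partition} $\pi(\gamma)$ of $\{1,\ldots,n\}$. The steps of a block $V$ have a common wall $r(V)$. A step is first in its block exactly when it is not left-linked, and last exactly when it is not right-linked.

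Reading a closed walk backwards gives a closed walk for the reversed word, with the same walls and blocks. We refer to this symmetry as \emph{reversal}.

We first compare these notions with those of \cite{L2}. There, a Motzkin word is a word $w=j_1\cdots j_n$ of positive integers with $j_1=j_n=1$ and $|j_{k+1}-j_k|\leq1$. Its level return partition $\pi(w)$ joins $k$ to $k'>k+1$ when $j_k=j_{k'}$ and all letters between them are larger. The word is \emph{adapted} if labels are constant on blocks and a block directly nested in another has a different label from it. Local maxima are understood in the weak sense.

\begin{Lemma}\label{lem:motzkin}
If $\Gamma$ has no edges, there is a bijection $\gamma\mapsto w$ from $\CW$ onto the adapted Motzkin words such that $\pi(\gamma)=\pi(w)$. The singletons of $\gamma$ are the local maxima of $w$.
\end{Lemma}

\begin{proof}
The Cayley graph of $W$ is a tree, and walls correspond to its edges. Let $j_k$ be the larger of $|g_k|$ and $|g_ks_{i_k}|$. The edges of steps $k$ and $k+1$ are distinct and meet at $g_k$, and at most one of them leads towards $e$. So $j_{k+1}=j_k+1$ if $k$ is right-linked, $j_{k+1}=j_k-1$ if $k+1$ is left-linked, and $j_{k+1}=j_k$ otherwise. In all cases $|g_k|=\max(j_k,j_{k+1})-1$. Thus $w$ is a Motzkin word, it determines $\gamma$, and its local maxima are the singletons.

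After a right-linked step $k$, the walk touches only edges beyond $r_k$ until it touches $r_k$ again. Hence $\pi(\gamma)=\pi(w)$. Directly nested blocks belong to distinct edges with a common vertex, so their labels differ.

Conversely, let $w$ be adapted. Define $g_k$ as the product, outermost first, of the generators that label the blocks $V$ with $\min V\leq k<\max V$. This product is reduced by adaptedness. Since a block at level $j$ is nested in exactly $j-1$ blocks, we obtain a closed walk with word $w$.
\end{proof}

For general $\Gamma$, let $\prec$ be the transitive closure of the relation ``$j<k$ and $i_j\not\sim i_k$''. Indices with equal labels are comparable, and incomparable indices have adjacent labels. The minimal indices are called \emph{initial}. If $\Gamma$ has no edges, only $1$ is initial.

\begin{Lemma}\label{lem:cover}
The following holds in every walk.
\begin{enumerate}
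\item If $k$ covers $j$ in the order $\prec$ and $j$ is right-linked, then $k$ is not left-linked and $r_k$ is not simple.
\item If $j\prec k$, $j$ is right-linked and $k$ is left-linked, then some singleton strictly between $j$ and $k$ has a wall that is not simple.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Interchange two consecutive steps with adjacent labels, letting each still move or rest as before. Their walls do not change, because the two generators commute. Their links do not change either, by (W1), because their walls are different.

An index between $j$ and $k$ cannot be both above $j$ and below $k$. By such interchanges, we move the intermediate indices that are not above $j$ to the left of $j$, and the others to the right of $k$. So we may assume that $k=j+1$.

The labels $i_j$ and $i_k$ are not adjacent, since $k$ covers $j$. They are distinct, since the word is reduced. Put $g=g_j$. As $|gs_{i_j}|<|g|$, (W2) gives $|gs_{i_k}|>|g|$, so $k$ is not left-linked. If $r_k$ were simple, then $gs_{i_k}s_{i_j}=s_{i_k}gs_{i_j}$ would have length at most $|g|$. Both $s_{i_j}$ and $s_{i_k}$ would then shorten $gs_{i_k}$, contrary to (W2).

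(2) Follow a chain of covering relations from $j$ to $k$. By (1), its second element is not left-linked, so it is not $k$, and its wall is not simple. Either this element is a singleton, or it is right-linked and we repeat the argument from it. The process ends before it reaches $k$.
\end{proof}

Put $h_k=s_{i_1}\cdots s_{i_k}$, and define the walls
\[
u_k=s_{i_1}\cdots s_{i_{k-1}}s_{i_k}s_{i_{k-1}}\cdots s_{i_1},\qquad
\tilde u_k=s_{i_n}\cdots s_{i_{k+1}}s_{i_k}s_{i_{k+1}}\cdots s_{i_n}.
\]

\begin{Definition}
A closed walk is a \emph{pyramid} if $n=2l+1$ and the walk rests only at step $l+1$.
\end{Definition}

There is at most one pyramid. Its first $l$ steps increase the length and its last $l$ steps decrease it. Its blocks are therefore $\{l+1\}$ and pairs $\{k,\sigma(k)\}$ with wall $u_k$, where $k\leq l$ and $\sigma(k)>l+1$.

\begin{Lemma}\label{lem:first}
\leavevmode
\begin{enumerate}
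\item If $k$ is initial, then $r_k$ is simple in every walk. If $k$ is not initial, then $u_k$ is not simple.
\item Every closed walk has a singleton. Its first singleton $k$ has wall $u_k$, and it is the only step that is not right-linked and satisfies $|g_k|=k-1$. Its last singleton $k'$ has wall $\tilde u_{k'}$.
\item In a closed walk other than a pyramid, the first singleton is at most $l$ and the last one is greater than $n-l$.
\item A pyramid exists if and only if $h_n$ is a wall.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) If $k$ is initial, $s_{i_k}$ commutes with all earlier generators. For the second claim, apply Lemma~\ref{lem:cover}(1) to the walk $(h_0,\ldots,h_n)$, all of whose steps are right-linked.

(2) A closed walk rests somewhere, because $h_n\neq e$. At the first rest $k$ we have $g_{k-1}=g_k=h_{k-1}$. So $k$ is the first singleton, and its wall is $u_k$. Conversely, suppose that $k$ is not right-linked and $|g_k|=k-1$. A move at $k$ would give $|g_{k-1}|=k$, which is impossible. Hence $k$ rests and all earlier steps move. The last claim follows by reversal.

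(3) Suppose that the first $l$ steps move, so that $|g_l|=l$. If $n=2l$, all remaining steps must move, which is impossible. If $n=2l+1$, a move at step $l+1$ would give length $l+1$ with only $l$ steps left. So this step rests, all later steps move, and the walk is a pyramid. Now use reversal.

(4) If a pyramid exists, then $h_n=u_{l+1}$. If $h_n$ is a wall, it belongs to $N(h_n)=\{u_1,\ldots,u_n\}$, so $u_kh_n=e$ for some $k$. This says that the walk resting only at $k$ is closed. By (3), it is a pyramid.
\end{proof}

\begin{Example}
Let $I=\{1,2,3\}$, with the single edge $1\sim2$. The word $(1,2,3,1,2)$ is reduced and spells the wall $s_1s_2s_3s_2s_1$. Its pyramid has the crossing partition $\{\{1,4\},\{2,5\},\{3\}\}$.
\end{Example}

\section{Formula for moments}

Let $\chi$ be a unital functional and let $P(b)=b-\chi(b)1$. The Boolean cumulants of $\chi$ are
\begin{equation}\label{eq:bool}
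\beta^\chi(b_1,\ldots,b_q)=\chi\bigl(b_1P(b_2P(\cdots P(b_q)\cdots))\bigr)
=\sum_{\pi}(-1)^{\#\pi-1}\prod_{U\in\pi}\chi\Bigl(\prod_{j\in U}b_j\Bigr),
\end{equation}
where $\pi$ runs over the $2^{q-1}$ interval partitions. If $\chi$ is a state with GNS vector $\xi$, this equals $\langle b_1Pb_2P\cdots Pb_q\xi,\xi\rangle$, where $P$ is now the projection onto $\xi^\perp$.

Fix $a_k\in\A_{i_k}$ for $1\leq k\leq n$. For $\gamma\in\CW$, put
\[
\Phi_\gamma=\Phi_\gamma(a_1,\ldots,a_n)=\prod_{V\in\pi(\gamma)}\beta^{\varphi_{r(V)}}\bigl((a_k)_{k\in V}\bigr).
\]
The \emph{pyramid term} $\Pi$ is the value of $\Phi_\gamma$ at the pyramid. If there is no pyramid, we put $\Pi=0$.

\begin{Proposition}\label{prop:mom}
For every wall product and every $\gamma\in\CW$,
\begin{equation}\label{eq:Q}
Q_{g_0}a_1Q_{g_1}a_2\cdots Q_{g_{n-1}}a_n\Omega=\Phi_\gamma\,\Omega .
\end{equation}
Consequently, $\varphi(a_1\cdots a_n)=\sum_{\gamma\in\CW}\Phi_\gamma$.
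\end{Proposition}

\begin{proof}
On $\F_{g_k}$, the operator $Q_{g_{k-1}}a_k$ acts only in the factor $H_{r_k}$. There it multiplies by $a_k$ and then projects onto $H_{r_k}^\circ$ if $k$ is left-linked, and onto $\mathbb C\xi_{r_k}$ otherwise. Blocks with the same wall occupy disjoint intervals. By \eqref{eq:bool}, the steps of a block $V$, applied from right to left, multiply $\xi_{r(V)}$ by the Boolean cumulant of $V$. This proves \eqref{eq:Q}. For the second claim, insert $\sum_gQ_g=1$ between the factors and use $a_k\F_g\subseteq\F_g\oplus\F_{gs_{i_k}}$.
\end{proof}

\begin{Corollary}\label{cor:ident}
If $i\sim j$, the actions of $\A_i$ and $\A_j$ commute. In a two-state product, $\varphi(a_1\cdots a_n)=\prod_k\varphi_{i_k}(a_k)$ whenever $\psi_{i_k}(a_k)=0$ for all $k$.
\end{Corollary}

\begin{proof}
Over each coset of $\langle s_i,s_j\rangle$, the two algebras act in two fixed and different tensor factors. In the second claim, the constant walk contributes the stated product. Any other closed walk has a block with at least two elements. By Lemma~\ref{lem:cover}(2), it then has a singleton contributing $\psi_{i_k}(a_k)=0$.
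\end{proof}

These are the defining properties of the conditional $\varepsilon$-product \cite[Definition 4.1]{LZ} and, when $\psi_i=\varphi_i$, of the graph product. If $\Gamma$ has no edges, we obtain the c-free and free products. In that case Lemma~\ref{lem:motzkin} identifies $\Phi_\gamma$ with the Motzkin functionals, as computed in \cite[Theorem 6.1 and the proof of Proposition 9.3]{L2}.

\section{Infinitesimal moments}

A \emph{deformation} of order $m$ is a family of unital functionals
\[
\varphi_{r,t}=\varphi_r+\sum_{j=1}^m\frac{t^j}{j!}\varphi_r^{(j)}+o(t^m),
\]
where the expansion is pointwise. It gives rise to $\varphi_t$, $\Phi_{\gamma,t}$ and $\Pi_t$. Their derivatives at zero are understood as Taylor coefficients multiplied by factorials. By Proposition~\ref{prop:mom},
\[
\varphi^{(m)}(a_1\cdots a_n)=\sum_{\gamma\in\CW}\Phi_\gamma^{(m)}.
\]
Deformations of one-state and two-state products are always taken within the same class.

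We measure the mean of each variable from the nearer end of the word:
\begin{equation}\label{eq:eps}
\varepsilon_k=\varphi_{u_k}(a_k)\quad(k\leq n-l),\qquad
\varepsilon_k=\varphi_{\tilde u_k}(a_k)\quad(k>n-l).
\end{equation}
In a one-state product, $\varepsilon_k=\varphi(a_k)$. In a c-free product, $\varepsilon_k=\varphi(a_k)$ for $k\in\{1,n\}$, and $\varepsilon_k=\psi_{i_k}(a_k)$ otherwise.

\begin{Theorem}\label{thm:pyr}
Consider a deformation of any wall product, and suppose that all $\varepsilon_k$ vanish at $t=0$. Then $\Phi'_\gamma=0$ unless $\gamma$ is a pyramid. If $s_{i_1}\cdots s_{i_n}$ is a wall, then
\[
\varphi'(a_1\cdots a_n)=\varphi'_{u_{l+1}}(a_{l+1})\prod_{k=1}^l\varphi_{u_k}(a_ka_{\sigma(k)}),
\]
and otherwise $\varphi'(a_1\cdots a_n)=0$.
\end{Theorem}

\begin{proof}
If $\gamma$ is not a pyramid, Lemma~\ref{lem:first} shows that $\Phi_{\gamma,t}$ has two factors $\varepsilon_j(t)$ and $\varepsilon_k(t)$, each of which is $O(t)$. The pyramid term has the factor $\varepsilon_{l+1}(t)$, so the derivative must fall on it. At $t=0$, the pair $\{k,\sigma(k)\}$ contributes $\varphi_{u_k}(a_ka_{\sigma(k)})$, because $\varepsilon_k=0$. It remains to use Lemma~\ref{lem:first}(4).
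\end{proof}

The c-free results of \cite{L2} measure all means from the left end. Accordingly, put
\[
\mu_k=\varphi_{u_k}(a_k),\qquad 1\leq k\leq n.
\]
In a one-state product, $\mu_k=\varphi(a_k)$. In a two-state product, Lemma~\ref{lem:first}(1) gives $\mu_k=\varphi_{i_k}(a_k)$ for initial $k$, and $\mu_k=\psi_{i_k}(a_k)$ for the other $k$.

\begin{Definition}
In a one-state product, every singleton is \emph{special}. In a two-state product, a singleton $k$ is \emph{special} if $k$ is initial or $r_k$ is not simple. The number of special singletons of $\gamma$ is denoted by $p(\gamma)$.
\end{Definition}

By Lemma~\ref{lem:first}, a special singleton $k$ contributes the factor $\mu_k$, and the first singleton of a closed walk is special. Let $\gamma_k$ be the walk that moves at steps $1,\ldots,k-1$, rests at step $k$, and afterwards moves exactly when this decreases the length.

\begin{Theorem}\label{thm:sel}
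Consider a deformation of a one-state or two-state product, and suppose that all $\mu_k$ vanish at $t=0$. Then $\Phi^{(m)}_\gamma=0$ whenever $p(\gamma)>m$. Moreover,
\[
\varphi'(a_1\cdots a_n)=\sum_k\varphi'_{u_k}(a_k)
\prod_{\{j<j'\}\in\pi(\gamma_k)}\varphi_{u_j}(a_ja_{j'})
\prod_{\{q\}\in\pi(\gamma_k),\ q>k}\varphi_{i_q}(a_q),
\]
where the sum is over those $k$ for which $\gamma_k$ is closed and $p(\gamma_k)=1$.
\end{Theorem}

\begin{proof}
We have $\Phi_{\gamma,t}=O(t^{p(\gamma)})$, which proves the first claim. Suppose that $p(\gamma)=1$, and let $k$ be the first singleton. By Lemma~\ref{lem:cover}(2), $k$ lies between any two consecutive elements of a block. So the blocks are singletons and pairs $\{j<j'\}$ with $j<k<j'$. No step after $k$ is right-linked, which means that $\gamma=\gamma_k$. The pair $\{j<j'\}$ has wall $u_j$, and the singletons after $k$ have simple walls. Differentiating the factor $\mu_k(t)$ gives the formula.
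\end{proof}

If $\Gamma$ has no edges, a singleton away from $e$ is special. The walks in the last sum are then pyramids followed by flat paths. Theorems~\ref{thm:pyr} and~\ref{thm:sel} therefore contain the three selection rules of \cite{L2}.

\begin{Remark}
In any wall product, Lemma~\ref{lem:first}(2) shows that $\varphi_t$ vanishes on $\prod_k(a_k-\mu_k(t)1)$. Suppose that all $\mu_k(0)=0$. Differentiating, as in \cite{FN}, we get the Leibniz rule
\[
\varphi'(a_1\cdots a_n)=\sum_{k=1}^n\varphi'_{u_k}(a_k)\,\varphi(a_1\cdots a_{k-1}a_{k+1}\cdots a_n).
\]
It includes formulas (1.1) and (1.8) of \cite{L2}, and it applies to the monotone products of Example~\ref{ex:tree}.
\end{Remark}

\section{The pyramid inequality}

For complex numbers of modulus at most one, write
\[
\Delta(c_1,\ldots,c_q)=\Bigl(1-\prod_{j=1}^q(1-|c_j|^2)\Bigr)^{1/2}.
\]

\begin{Theorem}\label{thm:main}
Let $\varphi$ be a wall product of states on unital $C^*$-algebras, over any graph. Let $(i_1,\ldots,i_n)$ be reduced, let $a_k\in\A_{i_k}$ be contractions, and define $\varepsilon_k$ by \eqref{eq:eps}. Then
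\begin{equation}\label{eq:main}
|\varphi(a_1\cdots a_n)-\Pi|\leq
\Delta(\varepsilon_1,\ldots,\varepsilon_l)\,\Delta(\varepsilon_{n-l+1},\ldots,\varepsilon_n)
\leq\frac12\sum_{k=1}^n|\varepsilon_k|^2 .
\end{equation}
Moreover, $|\varphi(a_1\cdots a_n)|\leq\Delta(\mu_1,\ldots,\mu_n)$.
\end{Theorem}

\begin{proof}
We work in the Hilbert model. Let $\F_{<k}$ be the sum of the spaces $\F_g$ with $|g|<k$. Since the word is reduced,
\begin{equation}\label{eq:front}
bf\in\varphi_{u_k}(b)f+\F_{h_k}\qquad\text{for }b\in\A_{i_k},\ f\in\F_{h_{k-1}}.
\end{equation}
Put $f_0=\Omega$ and $z_0=0$, and define
\[
f_k=Q_{h_k}a_k^*f_{k-1},\qquad z_k=\overline{\mu_k}\,f_{k-1}+a_k^*z_{k-1}.
\]
By \eqref{eq:front} and induction,
\[
a_k^*\cdots a_1^*\Omega=f_k+z_k,\qquad f_k\in\F_{h_k},\quad z_k\in\F_{<k}.
\]
In particular, $\|f_k\|^2+\|z_k\|^2\leq1$.

The two summands of $z_k$ are orthogonal. Indeed, by \eqref{eq:front}, the vector $a_kf_{k-1}$ has components only of lengths $k-1$ and $k$, so
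\[
\langle a_k^*z_{k-1},f_{k-1}\rangle=\langle z_{k-1},a_kf_{k-1}\rangle=0.
\]
It follows that
\[
\|z_k\|^2\leq|\mu_k|^2\bigl(1-\|z_{k-1}\|^2\bigr)+\|z_{k-1}\|^2,
\]
that is, $1-\|z_k\|^2\geq(1-|\mu_k|^2)(1-\|z_{k-1}\|^2)$. Therefore
\begin{equation}\label{eq:z}
\|z_k\|\leq\Delta(\mu_1,\ldots,\mu_k).
\end{equation}
Since $\varphi(a_1\cdots a_n)=\langle\Omega,z_n\rangle$, this proves the last assertion.

Now apply the same construction to $a_n^*,\ldots,a_1^*$. With $h'=s_{i_n}\cdots s_{i_{n-l+1}}$, we get
\[
a_{n-l+1}\cdots a_n\Omega=f'+z',\qquad f'\in\F_{h'},\quad z'\in\F_{<l},
\]
and $\|z'\|\leq\Delta(\varepsilon_{n-l+1},\ldots,\varepsilon_n)$.

If $n=2l$, then $h'\neq h_l$, because $h_n\neq e$. Hence
\[
\varphi(a_1\cdots a_n)=\langle f'+z',f_l+z_l\rangle=\langle z',z_l\rangle .
\]
If $n=2l+1$, the vectors $a_{l+1}f'$ and $a_{l+1}^*f_l$ have components only of lengths $l$ and $l+1$. The mixed terms vanish again, and
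\[
\varphi(a_1\cdots a_n)=\langle a_{l+1}f',f_l\rangle+\langle a_{l+1}z',z_l\rangle .
\]
The first term is zero unless $h'=h_l$, which is the condition for a pyramid to exist. In that case it equals $\Pi$, by \eqref{eq:Q}.

In both cases, $|\varphi(a_1\cdots a_n)-\Pi|\leq\|z_l\|\,\|z'\|$. Since $\mu_k=\varepsilon_k$ for $k\leq l$, the first inequality of \eqref{eq:main} follows from \eqref{eq:z}. The second follows from $\Delta(c_1,\ldots,c_q)^2\leq\sum_j|c_j|^2$ and $xy\leq\frac12(x^2+y^2)$.
\end{proof}

\begin{Example}
For free unitaries $u$ and $v$, the well-known identity
\[
\varphi(uvu^*v^*)=1-(1-|\varphi(u)|^2)(1-|\varphi(v)|^2)
\]
is a case of equality in the first inequality of \eqref{eq:main}, with $n=4$.
\end{Example}

Boolean cumulants of contractions in a state have modulus at most one, so $|\Pi|\leq|\varepsilon_{l+1}|$. If all $|\varepsilon_k|\leq\delta$, Theorem~\ref{thm:main} therefore gives
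\[
|\varphi(a_1\cdots a_n)|\leq\delta+l\delta^2.
\]
It also controls all derivatives along an affine deformation that stays positive in both directions.

\begin{Corollary}\label{cor:affine}
In the setting of Theorem~\ref{thm:main}, suppose that $\varphi_{r,t}=\varphi_r+t\varphi'_r$ is a state for every wall $r$ and every $t\in[-1,1]$. If all $\varepsilon_k$ vanish at $t=0$, then
\[
|\varphi^{(m)}(a_1\cdots a_n)|\leq\binom{m+1}{2}n^{m-1}\qquad(m\geq1).
\]
\end{Corollary}

\begin{proof}
We have $|\varepsilon_k(t)|\leq|t|$. Hence $\Pi_t/t$ and $(\varphi_t(a_1\cdots a_n)-\Pi_t)/t^2$ are polynomials of degree at most $n$, bounded on $[-1,1]$ by $1$ and $n/2$, respectively. By V.~Markov's coefficient inequality \cite{R}, a polynomial $G$ of degree at most $n$ satisfies $|G^{(j)}(0)|\leq n^j\max_{[-1,1]}|G|$. The derivative is therefore at most $mn^{m-1}+\frac12m(m-1)n^{m-1}$.
\end{proof}

\section{Higher order derivatives}

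Corollary~\ref{cor:affine} needs positivity for both signs of $t$, and it bounds only the sum over all walks. We now allow arbitrary bounded deformations of states, and we bound the sum of the absolute values.

In this section the $\A_i$ are unital $C^*$-algebras, the $a_k$ are contractions, and every clique of $\Gamma$ has at most $d$ vertices. The free and c-free products correspond to $d=1$. We treat one-state and two-state products together, writing $\psi_i=\varphi_i$ in the first case. Put
\[
K=10^{5d},\qquad
\kappa=\begin{cases}0&\text{for a one-state product},\\ 1/2&\text{for a two-state product}.\end{cases}
\]

A block is called \emph{outer} if we are in the two-state case and its wall is simple. All other blocks are \emph{inner}. An inner block is \emph{large} if it has at least three elements, and an outer block is \emph{large} if it has at least two. Thus every block is a special singleton, a non-special singleton (necessarily outer), an inner pair, or a large block.

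\begin{Lemma}\label{lem:large}
Let $\gamma\in\CW$ and $p=p(\gamma)$. Then $\gamma$ has at most $d(p-1)$ middle steps, and its large blocks have at most $5dp$ elements in total.
\end{Lemma}

\begin{proof}
Call the interval between two consecutive elements of a block a \emph{gap}. By Lemma~\ref{lem:cover}(2), every gap contains a special singleton. So every middle step lies between two special singletons. By the same lemma, the middle steps between two consecutive special singletons are pairwise incomparable, so their labels are distinct and form a clique. This proves the first claim.

A large inner block with $q$ elements has $q-2\geq q/3$ middle steps. These blocks thus have at most $3dp$ elements.

The gaps of outer blocks that contain a given singleton $k$ have distinct walls, which are simple and lie in $N(g_k)$. By (W2), there are at most $d$ of them. So outer blocks have at most $dp$ gaps, and the large ones have at most $2dp$ elements.
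\end{proof}

The next estimates are proved under the following hypothesis, in which $0<\eta\leq1$.
\begin{enumerate}
\item[$(H_\eta)$] There are states $\hat\varphi_i,\hat\psi_i$ with $\|\varphi_i-\hat\varphi_i\|\leq\eta$ and $\|\psi_i-\hat\psi_i\|\leq\eta$ for all $i$. Moreover, $|\mu_k|\leq\eta$ for all $k$.
\end{enumerate}

If $k$ belongs to an inner block of some closed walk, then $\mu_k=\psi_{i_k}(a_k)$, so $|\hat\psi_{i_k}(a_k)|\leq2\eta$. For such $k$, the element
\[
\hat a_k=\frac{a_k-\hat\psi_{i_k}(a_k)1}{1+2\eta}
\]
is a $\hat\psi_{i_k}$-centered contraction with $\|a_k-\hat a_k\|\leq4\eta$. Define numbers in $[0,1]$ by
\[
x_k=|\hat\varphi_{i_k}(a_k)|,\qquad y_{j,k}=|\hat\psi_{i_k}(\hat a_j\hat a_k)|\quad(j<k,\ i_j=i_k).
\]
To a block $V=\{k_1<\cdots<k_q\}$ we assign a left and a right weight:
\[
\begin{array}{l|c|c}
V&L(V)&R(V)\\ \hline
\text{special singleton}&1&1\\
\text{non-special singleton}&x_{k_1}+\eta&x_{k_1}+\eta\\
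\text{inner pair}&y_{k_1,k_2}+25\eta&y_{k_1,k_2}+25\eta\\
\text{large inner block}&1-y_{k_1,k_2}+\eta&1-y_{k_{q-1},k_q}+\eta\\
\text{large outer block}&1-x_{k_1}+\eta&1-x_{k_q}+\eta
\end{array}
\]
Let $L(\gamma)$ and $R(\gamma)$ be the products of these weights over $\pi(\gamma)$. The weights for closing a block and for prolonging it add up to nearly one, which will let us treat them like transition probabilities.

\begin{Lemma}\label{lem:LR}
Under $(H_\eta)$, if $p(\gamma)=p$, then
\[
|\Phi_\gamma|\leq5^{5dp}\,\eta^p\sqrt{L(\gamma)R(\gamma)}.
\]
\end{Lemma}

\begin{proof}
Let $\chi$ be a unital functional within distance $\eta$ of a state $\hat\chi$, so that $\|\chi\|\leq2$. Let $b_j,\hat b_j$ be contractions with $\|b_j-\hat b_j\|\leq4\eta$. In each of the $2^{q-1}$ terms of \eqref{eq:bool}, replace first the functionals and then the elements, one at a time. This gives
\begin{equation}\label{eq:pert}
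|\beta^\chi(b_1,\ldots,b_q)-\beta^{\hat\chi}(\hat b_1,\ldots,\hat b_q)|
\leq2^{q-1}q(2^{q-1}+4)\eta\leq5^q\eta .
\end{equation}
The last step uses $5^q\geq4^q+q4^{q-1}$ and $2^{q-1}\geq q$.

A special singleton contributes at most $\eta$ to $|\Phi_\gamma|$, and a non-special singleton $k$ at most $x_k+\eta$. By \eqref{eq:pert}, an inner pair $\{j<k\}$ contributes at most $y_{j,k}+25\eta$. In view of Lemma~\ref{lem:large}, it remains to show that a large block $V$ with $q$ elements contributes at most $5^q\sqrt{L(V)R(V)}$.

Let $V$ have label $i$. If $V$ is outer, put $\hat\chi=\hat\varphi_i$, $b_j=a_{k_j}$, $c=x_{k_1}$ and $c'=x_{k_q}$. If $V$ is inner, put $\hat\chi=\hat\psi_i$, $b_j=\hat a_{k_j}$, $c=y_{k_1,k_2}$ and $c'=y_{k_{q-1},k_q}$. We claim that $\beta=\beta^{\hat\chi}(b_1,\ldots,b_q)$ satisfies
\begin{equation}\label{eq:defect}
|\beta|^2\leq(1-c^2)(1-c'^2).
\end{equation}
We work in the GNS space of $\hat\chi$. If $V$ is outer, the claim follows from $|\beta|\leq\|Pb_1^*\xi\|\,\|Pb_q\xi\|$. If $V$ is inner, the $b_j$ are centered, and for $q\geq4$ the claim follows from
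\[
|\beta|\leq\|Pb_2^*b_1^*\xi\|\,\|Pb_{q-1}b_q\xi\|.
\]
For $q=3$, the vectors $b_3\xi$ and $b_1^*\xi$ are orthogonal to $\xi$ and have norm at most one. Hence
\[
T=\begin{pmatrix}
\langle b_2\xi,\xi\rangle&\langle b_2b_3\xi,\xi\rangle\\
\langle b_2\xi,b_1^*\xi\rangle&\langle b_2b_3\xi,b_1^*\xi\rangle
\end{pmatrix}
=\begin{pmatrix}0&\hat\chi(b_2b_3)\\ \hat\chi(b_1b_2)&\beta\end{pmatrix}
\]
is a contraction. So $0\leq\det(1-T^*T)=(1-c^2)(1-c'^2)-|\beta|^2$, and \eqref{eq:defect} is proved.

By \eqref{eq:pert}, \eqref{eq:defect} and the Cauchy--Schwarz inequality, the contribution of $V$ is at most
\[
2\sqrt{(1-c)(1-c')}+5^q\eta\leq5^q\sqrt{(1-c+\eta)(1-c'+\eta)}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:sum}
Assume $(H_\eta)$, let $p\geq1$, and put $B=2^{5dp}e^{26n\eta}$. Then
\[
\sum_{p(\gamma)=p}L(\gamma)\leq\binom npB,\qquad
\sum_{p(\gamma)=p}R(\gamma)\leq\binom n{p-1}B .
\]
In the one-state case, the second bound also holds for $L$.
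\end{Lemma}

\begin{proof}
Fix a set $S$ of $p$ indices, and consider the closed walks whose set of special singletons is $S$. Their initial segments form a rooted tree. A node $(g_0,\ldots,g_{k-1})$ determines $r_k$, whether $k$ is left-linked, and the earlier elements of the block of $k$. It has at most two children, according to whether or not $k$ is last in its block. We give weights to the children as follows.
\begin{enumerate}
\item[(a)] If $k$ is first in its block and $k\in S$, then $k$ is a singleton. The only child has weight $1$.
\item[(b)] If $k$ is first in an inner block and $k\notin S$, then $k$ is not a singleton. The only child has weight $1$.
\item[(c)] If $k$ is first in an outer block and $k\notin S$, the weight is $x_k+\eta$ when $k$ is last, and $1-x_k+\eta$ otherwise.
\item[(d)] If $k$ is second in an inner block with first element $j$, the weight is $y_{j,k}+25\eta$ when $k$ is last, and $1-y_{j,k}+\eta$ otherwise.
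\item[(e)] In all other cases, each child has weight $\frac12$.
\end{enumerate}
At every node the weights add up to at most $1+26\eta$. Hence the products of the weights along the walks add up to at most $e^{26n\eta}$. Steps of type (e) lie in large blocks, so by Lemma~\ref{lem:large} the product along $\gamma$ is at least $2^{-5dp}L(\gamma)$. The sum of $L(\gamma)$ over these walks is therefore at most $B$. Summing over $S$ gives the first bound.

For $R$, run the same argument from right to left, with nodes $(g_k,\ldots,g_n)$. This time the position of the first singleton need not be fixed in advance. By Lemma~\ref{lem:first}(2), a step $k$ that is last in its block is the first singleton exactly when $|g_k|=k-1$, and this can be read from the node. So we let $S$ be the set of the other $p-1$ special singletons, and we replace the condition ``$k\in S$'' by ``$k\in S$ or $|g_k|=k-1$''. There are $\binom n{p-1}$ choices of $S$, which gives the second bound.

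In the one-state case, reversal preserves the special singletons and exchanges the roles of $L$ and $R$.
\end{proof}

\begin{Theorem}\label{thm:mass}
For a one-state or two-state product over a graph of clique number at most $d$, contractions $a_k$, and every $p\geq1$, hypothesis $(H_\eta)$ implies
\[
\sum_{p(\gamma)=p}|\Phi_\gamma|\leq n^\kappa\binom n{p-1}(K\eta)^p\,e^{26n\eta}.
\]
\end{Theorem}

\begin{proof}
Combine Lemmas~\ref{lem:LR} and~\ref{lem:sum} by the Cauchy--Schwarz inequality. In the two-state case, use $\binom np\leq n\binom n{p-1}$.
\end{proof}

\begin{Theorem}\label{thm:der}
Consider a one-state or two-state product of states over a graph of clique number at most $d$. Let $1\leq m\leq n$, and take a deformation with $\|\varphi_i^{(j)}\|\leq j!$ and $\|\psi_i^{(j)}\|\leq j!$ for $1\leq j\leq m$. If the $a_k$ are contractions and all $\mu_k$ vanish at $t=0$, then
\[
|\varphi^{(m)}(a_1\cdots a_n)|\leq\sum_{\gamma\in\CW}|\Phi_\gamma^{(m)}|\leq(30K)^m\,n^{m-1+\kappa}.
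\]
\end{Theorem}

\begin{proof}
Replace each deformed functional by its Taylor polynomial of degree $m$. This does not change $\Phi_\gamma^{(m)}$, and it allows $t$ to be complex. Put $\eta=m/(Kn)$. On the circle $|t|=\eta/2$, hypothesis $(H_\eta)$ holds, with the undeformed states as $\hat\varphi_i$ and $\hat\psi_i$. Summing Theorem~\ref{thm:mass} over $p$ gives
\[
\sum_{\gamma\in\CW}|\Phi_{\gamma,t}|\leq n^\kappa K\eta\,(1+K\eta)^ne^{26n\eta}\leq m\,e^{2m}n^{\kappa-1}.
\]
Apply Cauchy's integral formula to each $\Phi_{\gamma,t}$, and sum the absolute values under the integral. We obtain
\[
\sum_{\gamma\in\CW}|\Phi_\gamma^{(m)}|\leq m!\Bigl(\frac{2Kn}{m}\Bigr)^m m\,e^{2m}n^{\kappa-1}\leq(4e^2K)^m\,n^{m-1+\kappa}.
\]
Since $4e^2<30$, the theorem follows.
\end{proof}

Only finitely many labels occur in a word. Hence any deformation whose derivatives are bounded functionals satisfies the normalization of Theorem~\ref{thm:der} after $t$ is rescaled.

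\section{Optimality of the bounds}

In this section $\Gamma$ consists of two non-adjacent labels, and the word is $(1,2,1,2,\ldots)$. The Cayley graph of $W$ is a line.

\begin{Proposition}\label{prop:sharp}
Let $l\geq1$ and $0\leq\delta\leq1$.
\begin{enumerate}
\item For $n=2l$, there are a wall product of states and unitaries $a_k$ such that all $\varepsilon_k=\delta$ and $\varphi(a_1\cdots a_n)=1-(1-\delta^2)^l$. Thus the first inequality of \eqref{eq:main} is an equality.
\item For $n=2l$ and $\delta^2\leq\frac12$, there are a free product of tracial states and unitaries $a_k$ such that all $|\varphi(a_k)|=\delta$ and
\[
|\varphi(a_1\cdots a_n)|\geq\tfrac12\bigl(1-(1-2\delta^2)^l\bigr).
\]
\item For $n=2l+1$ and $\delta^2\leq\frac12$, the bound in (2) holds with the exponent $l-1$, for unitaries with $|\varphi(a_k)|\leq\delta$ and $\Pi=0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
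Put $\rho=\sqrt{1-\delta^2}$.

(1) Let $\A_i$ be the bounded direct product of copies of $M_2(\mathbb C)$, one for each wall with label $i$. Let $\varphi_r$ be the $(1,1)$ entry of the coordinate $r$. Identify $W$ with $\mathbb Z$ so that $h_k=k$. Then $\F=\ell^2(\mathbb Z)$, and $a_k^*$ can be any direct sum of $2\times2$ unitaries on the edges $\{x-1,x\}$ with $x\equiv k\pmod 2$.

We follow the vector $a_k^*\cdots a_1^*\Omega$. If all the blocks are flips, its amplitudes travel unchanged along the lines $X_q(k)=k-2q$ and $Y_j(k)=2j-1-k$. The lines $X_q$ and $Y_j$ cross at step $q+j$. We keep the flips everywhere except at the crossings of $X_0$, $X_1$ and $X_l$ with $Y_1,\ldots,Y_l$.

The crossings of $Y_j$ with $X_0$ and $X_l$ take place at the walls $u_j$ and $\tilde u_{l+j}$. There we use the matrix
$\left(\begin{smallmatrix}\delta&\rho\\ \rho&-\delta\end{smallmatrix}\right)$,
with the endpoint nearer to $0$ as the first basis vector. Then all $\varepsilon_k=\delta$. After crossing $X_0$, the line $Y_j$ carries the amplitude $\alpha_j=\delta\rho^{j-1}$.

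If $l\geq2$, we use $X_1$ to reverse these amplitudes. The $\alpha_j$ are nonincreasing, so the numbers
\[
c_j=\Bigl(\sum_{q\leq j}(\alpha_q^2-\alpha_{l+1-q}^2)\Bigr)^{1/2},\qquad 0\leq j\leq l,
\]
are real. At the crossing of $X_1$ and $Y_j$, choose a unitary that changes their amplitudes from $(c_{j-1},\alpha_j)$ to $(c_j,\alpha_{l+1-j})$. This is possible because the two vectors have the same norm.

Finally, the crossing with $Y_j$ multiplies the amplitude of $X_l$ by $\rho$ and adds $\delta\alpha_{l+1-j}$. At time $n$, the line $X_l$ is at $0$ and carries $\sum_j\delta\rho^{l-j}\alpha_{l+1-j}=1-\rho^{2l}$.

(2) Use the group algebra of $W$ with its canonical trace, in which $s_1$ and $s_2$ are free. Let $\omega_1,\ldots,\omega_l$ be independent uniform signs, put $\omega_{l+k}=-\omega_k$, and define the unitaries
\[
a_k=\rho\,s_{i_k}+\sqrt{-1}\,\delta\omega_k .
\]
Expand the product and average over the signs. The surviving terms are those in which the scalar is chosen on a set of the form $T\cup(T+l)$, with $T\subseteq\{1,\ldots,l\}$. Hence
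\[
\mathbb E\,\varphi(a_1\cdots a_n)=\sum_T\delta^{2|T|}\rho^{2(l-|T|)}\varphi\bigl(g_T\,\theta^l(g_T)\bigr),
\qquad g_T=\prod_{k\leq l,\ k\notin T}s_{i_k},
\]
where $\theta$ is the automorphism exchanging $s_1$ and $s_2$. All terms are nonnegative.

Let $|T|$ be odd. If $l$ is even, $g_T$ has odd length and is an involution. If $l$ is odd, $g_T$ is a power of $s_1s_2$ and $\theta(g_T)=g_T^{-1}$. In both cases $g_T\theta^l(g_T)=e$. The sets of odd size have total weight $\frac12(1-(1-2\delta^2)^l)$, so some choice of signs gives the claim.

(3) Carry out the construction of (2), but with $a_1=s_1$ and $a_{l+1}=s_{i_{l+1}}$. Now $T\subseteq\{2,\ldots,l\}$, which gives the exponent $l-1$. Enlarge the first group to $\langle s_1\rangle\times\langle v\rangle$, where $v$ has order two. Replace $a_1$ by $vs_1$, and append $a_{2l+1}=v$. The trace of the product does not change, and $\Pi=0$ because $a_{l+1}$ is centered.
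\end{proof}

The lower bound in (2) is at least half of the upper bound $1-(1-\delta^2)^l$. The ratio of the two tends to $1$ as $l\delta^2\to0$. In particular, the constant $\frac12$ in \eqref{eq:intro1} is optimal for free products, for every even $n$. We have not determined the exact extremal value for free products at general $n$ and $\delta$.

\begin{Proposition}\label{prop:lower}
Let $2\leq m\leq n/4$. In both the free and the c-free case, there are finite-dimensional examples satisfying the hypotheses of Theorem~\ref{thm:der} for which
\[
|\varphi^{(m)}(a_1\cdots a_n)|\geq16^{-m}\,n^{m-1+\kappa}.
\]
The deformed marginals in these examples are states for $0\leq t\leq1$.
\end{Proposition}

\begin{proof}
Let $b=(1,-1,0)\in\mathbb C^3$. Let $\chi_{\alpha,\nu}$ be the functional on $\mathbb C^3$ with weights $\frac12(1-\nu+\alpha)$, $\frac12(1-\nu-\alpha)$ and $\nu$. The first two Boolean cumulants of $b$ are $\alpha$ and $1-\nu-\alpha^2$. For $x\in[-1,1]$, the functionals $\chi_{xt/2,\,t/2}$ are states for $0\leq t\leq1$. They are affine in $t$, with derivative of norm one.

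In both examples below, the moment is a polynomial $M(\alpha,\nu)$. Along the above deformation, its $m$-th derivative equals $m!\,2^{-m}G(x)$, where
\[
G(x)=\sum_{j=0}^m x^j\,[\alpha^j\nu^{m-j}]M
\]
and the brackets denote coefficients. Let $\|G\|$ be the maximum of $|G|$ on $[-1,1]$. Bernstein's inequality for the trigonometric polynomial $G(\sin\vartheta)$ gives
\begin{equation}\label{eq:bern}
|G'(0)|\leq m\|G\|,\qquad|G''(0)|\leq m^2\|G\| .
\end{equation}
We choose $x$ with $|G(x)|=\|G\|$.

\emph{The free case.} Take $\A_i=\mathbb C^3$, $\varphi_i=\chi_{\alpha,\nu}$ and $a_k=b$. Each $\Phi_\gamma$ is divisible by $\alpha^{p(\gamma)}$. If $n=2l+1$, only the pyramid contributes to $[\alpha]M$. So $[\alpha]M=(1-\nu)^l$ and $|G'(0)|=\binom l{m-1}$.

If $n=2l$, the coefficient $[\alpha^2]M$ comes from the walks with two singletons. Such a walk has at most one middle step by Lemma~\ref{lem:large}, and hence none, by parity. On a line, it must then descend to $e$ after each singleton. So it is one of the $l$ concatenations of two pyramids. This gives
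\[
[\alpha^2]M=l(1-\nu)^{l-1},\qquad |G''(0)|=2(m-1)\binom l{m-1}.
\]
For either parity, \eqref{eq:bern} yields $\|G\|\geq\frac1m\binom l{m-1}$. The derivative therefore has modulus at least
\[
2^{-m}(l-m+2)^{m-1}\geq2^{-m}(n/4)^{m-1}.
\]

\emph{The c-free case.} Take $\A_i=M_2(\mathbb C)\oplus\mathbb C^3$. Let $\varphi_i$ be the $(1,1)$ entry of the first summand, left undeformed, and let $\psi_i$ be $\chi_{\alpha,\nu}$ on the second summand. With $s=n^{-1/2}$ and $c=\sqrt{1-s^2}$, put
\[
a_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus b,\qquad
a_k=\begin{pmatrix}c&-s\\ s&c\end{pmatrix}\oplus b\quad(k\geq2).
\]
Walks in which $1$ is a singleton have weight zero. Each of the other weights is divisible by $\alpha^{p(\gamma)}$. By the proof of Theorem~\ref{thm:sel}, the coefficient $[\alpha]M$ comes from the walks $\gamma_k$ with $2\leq k\leq n-l$. Thus
\[
[\alpha]M=\sum_{k=2}^{n-l}s\,c^{\,n-2k+1}(1-\nu)^{k-2}.
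\]
The coefficients of $\nu^{m-1}$ in these terms all have the same sign, and $c^n\geq\frac12$. Hence
\[
|G'(0)|\geq\frac s2\sum_{k=2}^{n-l}\binom{k-2}{m-1}=\frac s2\binom{n-l-1}{m}.
\]
By \eqref{eq:bern}, the derivative has modulus at least
\[
\frac{2^{-m}}{2m}\,n^{-1/2}(n-l-m)^m\geq16^{-m}n^{m-1/2}.\qedhere
\]
\end{proof}

\end{document}
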